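# Exponential growth of the error in Broyden's method for simultaneous linear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound from below the error of Broyden's "good" method for linear least squares problems in exact arithmetic. We assume that $H_0A$ is symmetric and that its nonzero eigenvalues are at least one, so that the method cannot break down. If the eigenvalues are large and the initial error is spread densely over them, the error grows at a rate of nearly 2 per step or more. The constant 2 is best possible, and step lengths in $[\alpha,1]$ replace it by $1+\alpha$. We deduce divergence in Hilbert space on arbitrarily well conditioned problems, and growth to $2^{n-o(n)}$ on tall Gaussian systems with $H_0=A^T$. We also show that a test problem on which Gerber and Luk observed about $5.9\sqrt n$ iterations requires $\Theta(n)$.

## 1. Introduction

Gay [8] proved that Broyden's method [2] solves a nonsingular linear system of order $n$ within $2n$ steps. Gerber and Luk [9] extended the method and the bound to rectangular systems, and O'Leary [13] interpreted the method as a projection process. These results do not describe the size of the error before the last step. The experiments in [9], with $H_0=A^T$ and $n\le60$, suggested that it becomes small early. On two families of matrices the iteration counts fitted a multiple of $\sqrt n$, which would mean $O(mn^{1.5})$ total work.

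The classical convergence estimates need a good initial matrix; see [3], and [10] for Hilbert space. Deuflhard, Freund and Walter [6] study the linear case with line searches. Lin, Ye and Zhang [12] give explicit local rates and conclude that the good update suits an initial matrix that underestimates the Jacobian.

We consider large underestimates. Suppose that $H_0A$ is symmetric, with nonzero eigenvalues at least one. Theorem 3.1 bounds the error from below by nearly $2^k$, times a factor that depends on an orthogonal polynomial, whenever the scale of the eigenvalues exceeds a threshold. The threshold does not depend on the dimension or on $k$. For full steps there are three consequences.

* Let $A$ be a bounded, uniformly positive, self-adjoint operator on a Hilbert space, and let $H_0=\omega I$ with $\omega$ large and fixed. The method diverges exponentially unless the spectral measure of the initial error is carried by a set of capacity zero. The condition number may be arbitrarily close to one.
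* Let $A$ be an $m\times n$ standard Gaussian matrix with $m/n\to y>1$, and let $H_0=A^T$. For a fixed solution vector, the error grows by a factor of at least $2^{n-o(n)}$ with probability tending to one.
* On Example 4 of [9], the error grows exponentially for a number of steps proportional to $n$. The $\sqrt n$ law is therefore false.

We know of no earlier lower bound of this kind. The threshold comes from a compactness argument and is not explicit. Example 3 of [9] has singular values below one and is not covered.

Section 2 derives the identities that we need. Section 3 proves the lower bound and its sharpness, and Section 4 applies it to the two matrix families.

## 2. The Algorithm

Let $f(x)=Ax-b$ with $A\in\mathbb R^{m\times n}$. We write $\mathcal R$ and $\mathcal N$ for range and null space. The notation $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and trace norms. Fix $\alpha\in(0,1]$.

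**Assumptions**

1. $\mathcal R(H_0)=\mathcal R(A^T)$ and $\mathcal N(H_0)=\mathcal N(A^T)$.
2. The restriction $M$ of $H_0A$ to $\mathcal R(A^T)$ is symmetric, and $M\succeq I$.

The first assumption is that of [9]. Both hold for $H_0=\omega A^T$ if the nonzero singular values of $A$ are at least $\omega^{-1/2}$. They also hold for $H_0=\omega I$ if $A$ is symmetric and $\omega A\succeq I$.

**Algorithm** (Good update with step lengths)

For $k=0,1,\dots$, let $s_k:=-H_kf(x_k)$, and stop if $s_k=0$. Otherwise choose $\alpha_k\in[\alpha,1]$ by any rule, and set

$$x_{k+1}:=x_k+\alpha_ks_k,\qquad H_{k+1}:=H_k+\frac{(s_k-H_kAs_k)s_k^TH_k}{s_k^TH_kAs_k}.$$

The case $\alpha=1$ is the method tested in [9].

Let $x^*$ be the least squares solution nearest $x_0$, and put $e_k=x_k-x^*$. Every $H_k$ annihilates $\mathcal N(A^T)$ and maps into $\mathcal R(A^T)$. We may therefore work in $\mathcal R(A^T)$. If $G_k$ is the restriction of $H_kA$, then $G_0=M$ and $s_k=-G_ke_k$. Define

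$$d_k=\|s_k\|,\quad u_k=s_k/d_k,\quad r_k=d_{k+1}/d_k,\quad g_k=u_k^TG_ku_k,$$

$$N_k=G_k^{-1},\quad E_k=I-N_k,\quad \Omega_k=I-E_kE_k^T,$$

$$w_k=E_ku_k=(e_k+s_k)/d_k,\qquad t_k=-G_kw_k/g_k=(u_k-G_ku_k)/g_k.$$

The update becomes

$$G_{k+1}=(I+t_ku_k^T)G_k.\tag{2.1}$$

We first check that there is no breakdown. Suppose that $G_k$ is invertible and $\Omega_k\succeq M^{-1}$. This is true for $k=0$, since $\Omega_0=2M^{-1}-M^{-2}$. The vector $x=G_k^Tu_k$ satisfies $E_k^Tx=x-u_k$, so

$$x^T\Omega_kx=2g_k-1,\qquad x^Tw_k=g_k-1.\tag{2.2}$$

Hence $g_k>1/2$. As $1+u_k^Tt_k=1/g_k$, we can invert (2.1) and obtain

$$N_{k+1}=N_k+w_ku_k^T,\quad E_{k+1}=E_k(I-u_ku_k^T),\quad \Omega_{k+1}=\Omega_k+w_kw_k^T.\tag{2.3}$$

The middle formula is the familiar error recursion of [3]. By induction, $M^{-1}\preceq\Omega_k\preceq I$ and $\|w_k\|\le1$ throughout.

From $G_{k+1}u_k=u_k$ and $G_{k+1}w_k=-t_k$ we get $s_{k+1}=(1-\alpha_k)s_k+d_kt_k$. Thus

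$$r_ku_{k+1}=(1-\alpha_k)u_k+t_k,\qquad r_kw_{k+1}=w_k+t_k.\tag{2.4}$$

Since $\Omega_j\preceq N_j+N_j^T$ and $N_jt_j=-w_j/g_j$, we also have

$$t_j^TM^{-1}t_j+\sum_{i<j}(w_i^Tt_j)^2\le t_j^T\Omega_jt_j\le 2\|t_j\|/g_j.\tag{2.5}$$

Next we use a form of the compact representation of Byrd, Nocedal and Schnabel [4]. Let $K=M-I$ and $U_j=(u_0,\dots,u_j)$. Let $T_j$ be the upper triangular part of $U_j^TU_j$, including its unit diagonal, and put

$$X_j=T_j+U_j^TKU_j.$$

Then $T_j+T_j^T\succeq I$, so $X_j$ is invertible. Let $\xi_j$ be the coordinate vector with index $j$, and define

$$c_j=T_j^{-1}(U_j^Tt_j+\xi_j).$$

The last entry of $c_j$ is $1/g_j$. Relation (2.3) gives $E_0U_j=(w_0,\dots,w_j)T_j$. The equation $N_jt_j=-w_j/g_j$ therefore reads $M^{-1}t_j=-E_0U_jc_j$. It follows that

$$t_j=-KU_jc_j,\qquad X_jc_j=\xi_j,\qquad \det X_j=g_0g_1\cdots g_j.\tag{2.6}$$

From $c_j^TX_jc_j=1/g_j$ we obtain

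$$g_j\|K^{1/2}U_jc_j\|^2+\tfrac12g_j\|c_j\|^2\le1.\tag{2.7}$$

The same inequality holds for $c_j'=X_j^{-T}\xi_j$. The entries of $T_j$ have modulus at most one, so the definition of $c_j$ now yields

$$|u_i^Tt_j+\delta_{ij}|\le\sqrt{2(j-i+1)/g_j}\qquad(i\le j).\tag{2.8}$$

All of these identities remain valid in a real Hilbert space when $M$ is bounded and self-adjoint and $M\succeq I$.

## 3. Exponential Growth

Let $\mathcal K_k=\operatorname{Sp}\{e_0,Me_0,\dots,M^{k-1}e_0\}$. Fix $k\ge2$ with $\dim\mathcal K_{k+1}=k+1$. Let $J$ be the compression of $M$ to $\mathcal K_k$, that is, the Lanczos matrix. Denote its eigenvalues by $\theta_1\ge\dots\ge\theta_k\ge1$, and put

$$\pi_k(z)=\det(zI-J),\qquad q_k=\pi_k/\|\pi_k(M)e_0\|.$$

The vector $\pi_k(M)e_0$ is the component of $M^ke_0$ orthogonal to $\mathcal K_k$. Thus $q_k$ is the $k$th orthonormal polynomial for the spectral measure of $e_0$. A *scale* is any number $\Lambda$ such that

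$$\theta_i\le\Lambda(k/i)^2\qquad(1\le i\le k).\tag{3.1}$$

For example, $\|M\|$ is a scale. We write $\gamma_j=g_j/\Lambda$.

**Lemma 3.1** The steps $s_0,\dots,s_{k-1}$ are nonzero, and

$$\min\{\|s_{k-1}\|,\ \|e_k\|/\alpha\}\ge\frac{\|\pi_k(M)e_0\|}{g_0g_1\cdots g_{k-2}}.$$

The numbers $g_0,\dots,g_{k-2}$ do not change if $M$ is replaced by $J$ and the step lengths are kept.

*Proof* By (2.1) and (2.4), the range of $G_j-M$ lies in $\operatorname{Sp}\{s_0,\dots,s_j\}$. So does $g_js_{j+1}+Ms_j$. By induction,

$$s_j\in(-1)^{j+1}\frac{M^{j+1}e_0}{g_0\cdots g_{j-1}}+\mathcal K_{j+1},\qquad e_j\in\mathcal K_{j+1}.$$

This proves the first statement. For $j\le k-2$, both $e_j$ and $s_j$ lie in $\mathcal K_k$. The update (2.1) then commutes with compression to $\mathcal K_k$, which proves the second. $\square$

We must therefore bound a product of the $g_j$ from above. Here is a first estimate.

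**Lemma 3.2** If $S\subset\{0,\dots,k-2\}$ has $p\ge1$ elements, then

$$\prod_{j\in S}\gamma_j\le(2/\Lambda)^p\,\theta_1\cdots\theta_p\le(4k/p)^{2p}\le16^k.$$

*Proof* We may take $M=J$. By (2.2) and the Cauchy–Schwarz inequality,

$$1+w_j^T\Omega_j^{-1}w_j\ge g_j^2/(2g_j-1)\ge g_j/2.$$

Replacing $\Omega_j$ by $\Omega_0+\sum_{i\in S,\,i<j}w_iw_i^T$ can only increase the left side. The matrix determinant lemma gives

$$\prod_{j\in S}(g_j/2)\le\det\Big[\Omega_0^{-1/2}\Big(\Omega_0+\sum_{j\in S}w_jw_j^T\Big)\Omega_0^{-1/2}\Big].$$

The matrix in brackets has at most $p$ eigenvalues different from one. It is bounded above by $\Omega_0^{-1}\preceq J$, so its determinant is at most $\theta_1\cdots\theta_p$. Now use (3.1) and $p!\ge(p/e)^p$. $\square$

Our aim is to establish three theorems.

**Theorem 3.1** For $\alpha\in(0,1]$ and $\delta\in(0,1)$ there are constants $c>0$ and $L$, depending only on $\alpha$ and $\delta$, with the following property. Let Assumptions 1 and 2 hold, let $k\ge2$ and $\dim\mathcal K_{k+1}=k+1$, and let $\Lambda\ge L$ be a scale. Then for every complex $z$ with $\operatorname{Im}z\ge\delta\Lambda$,

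$$\min\{\|e_k\|,\|s_{k-1}\|\}\ \ge\ c\,(1+\alpha)^ke^{-\delta k}\,\frac{\Lambda^2}{g_0\,|q_k(z)|}.\tag{3.2}$$

**Theorem 3.2** Let $M_0$ be a bounded, uniformly positive, self-adjoint operator on a real Hilbert space. Suppose that the spectral measure of $e_0$ for $M_0$ is not carried by a Borel set of logarithmic capacity zero. For every $\delta>0$ there is an $\omega_0$ such that, if $M=\omega M_0$ with $\omega\ge\omega_0$, every choice of step lengths in $[\alpha,1]$ gives

$$\liminf_{k\to\infty}\|e_k\|^{1/k}\ge(1+\alpha)e^{-\delta}.$$

**Theorem 3.3** Let $M=\omega M_0$ with $M_0$ symmetric positive definite, and let $\alpha=1$. Let $\rho_0=u_0,\rho_1,\dots$ be the conjugate gradient residuals for $M_0$ with initial residual $u_0$. Put $\beta_j=\|\rho_j\|/\|\rho_{j-1}\|$. For fixed $e_0$ and fixed $k\ge1$ with $\rho_k\ne0$,

$$\lim_{\omega\to\infty}\frac{\|s_k\|}{\|s_0\|}=\sqrt{1+\beta_k^2}\ \prod_{j=1}^{k-1}\Big(\beta_j+\frac1{\beta_j}\Big).$$

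The point $z$ in Theorem 3.1 may be taken close to the spectrum. If the spectrum is dense there, $|q_k(z)|$ grows at an arbitrarily small exponential rate. The hypothesis of Theorem 3.2 holds whenever the spectral measure has a nonzero absolutely continuous part, however short the interval that contains the spectrum.

Theorem 3.3 shows where the number 2 comes from, since $\beta+1/\beta\ge2$. It does not imply the other two theorems, because it fixes $k$ before increasing $\omega$. The main difficulty is to keep $\omega$ fixed while $k$ grows.

Theorem 3.3 also shows that the base 2 in (3.2) cannot be increased when $\alpha=1$. Let $M_0$ be tridiagonal of order $k+1$, with diagonal $(1,2,\dots,2)$ and off-diagonal entries one. Let $s_0$ lie along the first coordinate. Then every $\beta_j=1$, so $\|s_{k-1}\|/\|s_0\|\to2^{k-3/2}$. Take $\Lambda=4\omega$ and $z=(\frac12+i\delta)\Lambda$. The orthonormal polynomials for $u_0$ are Chebyshev polynomials of the fourth kind on $[0,\Lambda]$, and $\|q_k(M)s_0\|\le\Lambda$. Expanding $q_k$ in them gives $|q_k(z)|\le O(\sqrt k)e^{O(\delta k)}\Lambda/\|s_0\|$. A base larger than 2 would therefore contradict the limit for small $\delta$ and large $k$.

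To prove Theorem 3.1 we may take $M=J$, by Lemma 3.1. We will show that, for all sufficiently large $k$ and $\Lambda$,

$$\prod_{j=1}^{k-2}\gamma_j\le(1+\alpha)^{-k}e^{\delta k}\,\big|\det[(J-zI)/\Lambda]\big|.\tag{3.3}$$

Suppose not. There is then a sequence of problems with $k\to\infty$ and $\Lambda\to\infty$ for which (3.3) fails. The next four lemmas concern this sequence, and $o(\cdot)$ refers to it.

The determinant in (3.3) has modulus at least $\delta^k$, so

$$\prod_{j=1}^{k-2}\gamma_j\ge(\delta/2)^k.\tag{3.4}$$

By Lemma 3.2, its modulus is also at most $32^k$. At least half of the $\theta_i/\Lambda$ are at most 4. Hence $\zeta=(z-1)/\Lambda$ remains bounded. Note that $(J-zI)/\Lambda=K/\Lambda-\zeta I$.

Write $U$, $T$ and $X$ for $U_{k-2}$, $T_{k-2}$ and $X_{k-2}$. Extend $c_j$ and $c_j'$ by zeros. Let $V=K^{1/2}U$, and let $P$ and $P'$ have columns $\sqrt{g_j}\,Vc_j$ and $\sqrt{g_j}\,Vc_j'$ for $0\le j\le k-2$. These columns have norm at most one by (2.7). By (2.6),

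$$(P^TKP/\Lambda)_{ij}=\sqrt{\gamma_i\gamma_j}\;t_i^Tt_j.\tag{3.5}$$

**Lemma 3.3** $\|P^TP-I\|_*=o(k)$.

*Proof* The bordering formula for an inverse gives $X^{-1}=\sum_jg_jc_jc_j'^T$. Put $Y=I+VT^{-1}V^T$. Woodbury's formula and (2.6) yield

$$Y^{-1}=I-PP'^T,\qquad \det Y=g_0\cdots g_{k-2}.$$

All singular values of $Y$ are at least one, since $Y+Y^T\succeq2I$.

Induction on the number of factors shows that

$$UT^{-1}U^T=I-(I-u_0u_0^T)\cdots(I-u_{k-2}u_{k-2}^T),$$

a matrix of norm at most 2. Let $p$ be the number of singular values of $Y-I$ that exceed $\sqrt\Lambda$. By Horn's product inequality for singular values, their product is at most $2^p\theta_1\cdots\theta_p\le16^k\Lambda^p$. With (3.4) and $g_0>1/2$, this gives

$$\tfrac12(\delta/2)^k\Lambda^{k-2}\le\det Y\le32^k\Lambda^{p+(k-p)/2}.$$

Consequently $k-p\le4+O(k/\log\Lambda)=o(k)$, and

$$\|Y^{-1}\|_*\le k-p+k/(\sqrt\Lambda-1)=o(k).$$

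Now $\|P-P'\|_F^2\le2k-2\operatorname{tr}PP'^T=2\operatorname{tr}Y^{-1}=o(k)$. Therefore

$$\|I-PP^T\|_*\le\|Y^{-1}\|_*+\|P\|_F\|P-P'\|_F=o(k).$$

The matrices $PP^T$ and $P^TP$ have the same eigenvalues, apart from one zero. $\square$

Fix a small $\eta>0$, to be chosen at the end in terms of $\alpha$ and $\delta$.

**Lemma 3.4** There are constants $B,B'\ge1$ such that, eventually, the set

$$\mathcal G=\{1\le j\le k-3:\ B^{-1}\le\gamma_j\le B,\ \|t_j\|\le B'\}$$

has at least $(1-20\eta)k$ elements.

*Proof* Lemma 3.2 and (3.4) imply $\sum_{j\ge1}|\log\gamma_j|=O(k)$. Choose $B$ so that the condition on $\gamma_j$ fails for at most $\eta k$ of these indices. Put $B'=4B/\eta^2$.

Let $S\subset\{1,\dots,k-3\}$ consist of the indices of one parity for which $\gamma_j\ge1/B$ and $\|t_j\|>B'$. For $j\in S$, put $v_j=t_j/\|t_j\|$. By (2.4), $v_i$ is a combination of $w_i$ and $w_{i+1}$ with coefficients of modulus at most 2. So (2.5) gives

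$$\sum_{i\in S,\ i<j}(v_i^Tv_j)^2=O(1/\Lambda),\qquad v_j^TJ^{-1}v_j\le\frac{\eta^2}{2\Lambda}.$$

The first estimate shows that $F=\sum_{j\in S}v_jv_j^T$ eventually satisfies $\|F\|_F^2\le2|S|$.

Let $\Pi$ project onto the eigenvectors of the $p=\lceil\eta k\rceil$ largest eigenvalues of $J$. The remaining eigenvalues are at most $\Lambda/\eta^2$. The second estimate therefore gives $\|\Pi v_j\|^2\ge1/2$, and

$$|S|/2\le\operatorname{tr}\Pi F\le\sqrt{2p|S|}.$$

Thus $|S|\le8p$. Adding the two parities proves the lemma. $\square$

**Lemma 3.5** Fix $l\ge1$. Eventually, every set of $l$ consecutive indices $a,\dots,a+l-1$ in $\mathcal G$ satisfies

$$r_a\cdots r_{a+l-1}\ge(\alpha/3)(1+\alpha)^l.$$

*Proof* Otherwise, take a subsequence of violations along which the relevant $\alpha_j$ and $r_j$ converge, together with the Gram matrix of $u_a,\dots,u_{a+l},t_a,\dots,t_{a+l-1}$. Represent the limit by vectors with the same names. They satisfy the first relation in (2.4). By (2.8),

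$$u_i^Tt_j=-\delta_{ij}\qquad(a\le i\le j<a+l).$$

Let $h_j$ be the squared distance from $u_j$ to $\operatorname{Sp}\{u_a,\dots,u_{j-1}\}$, with $h_a=1$. The last relation implies $h_j>0$ for $j<a+l$. Also $r_ju_j^Tu_{j+1}=-\alpha_j$, so $h_{j+1}<1$.

The projection of $t_j$ onto $\operatorname{Sp}\{u_a,\dots,u_j\}$ has squared norm $1/h_j$. Projecting (2.4) onto that space gives

$$r_j^2(1-h_{j+1})=\frac1{h_j}-1+\alpha_j^2.$$

For $j=a$, the right side is at least $\alpha^2$. For $j>a$, the Cauchy–Schwarz inequality shows that it equals

$$(1-h_j)\Big(\frac1{h_j}+\frac{\alpha_j^2}{1-h_j}\Big)\ge(1-h_j)(1+\alpha)^2.$$

On multiplication, the intermediate factors $1-h_j$ cancel. We obtain $\prod r_j\ge\alpha(1+\alpha)^{l-1}\ge(\alpha/2)(1+\alpha)^l$, a contradiction. $\square$

Let $P_{\mathcal G}$ consist of the columns of $P$ indexed by $\mathcal G$, and put $\mathcal A=P_{\mathcal G}^TKP_{\mathcal G}/\Lambda$. Form $\mathcal A_0$ by keeping only the entries whose original indices satisfy $|i-j|\le1$. By (3.5), $\|\mathcal A_0\|$ is bounded.

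**Lemma 3.6** $\ |\det(\mathcal A_0-\zeta I)|\le e^{o(k)}\delta^{-20\eta k}\,|\det(K/\Lambda-\zeta I)|$.

*Proof* For $i,j\in\mathcal G$ with $i\le j-2$, substitute $t_i=r_iw_{i+1}-w_i$ in (3.5). Since $r_i\le B'+1$, inequality (2.5) gives

$$\|\mathcal A-\mathcal A_0\|_F^2=O(k/\Lambda)=o(k).$$

Lemma 3.3 also gives $\|P_{\mathcal G}^TP_{\mathcal G}-I\|_*=o(k)$. Each of these two symmetric differences thus has all but $o(k)$ eigenvalues of size $o(1)$. Intersecting the corresponding spectral subspaces, we find a subspace of codimension $o(k)$ on which both compressions have norm $o(1)$. Let the columns of $Z$ be an orthonormal basis for it.

The inverse of $Z^T(\mathcal A_0-\zeta I)Z$ has norm at most $1/\delta$. The Schur complement of this block in $\mathcal A_0-\zeta I$ has order $o(k)$ and bounded norm. Hence

$$\begin{aligned}|\det(\mathcal A_0-\zeta I)|&\le e^{o(k)}|\det Z^T(\mathcal A_0-\zeta I)Z|\\&\le e^{o(k)}|\det Z^TP_{\mathcal G}^T(K/\Lambda-\zeta I)P_{\mathcal G}Z|\\&\le e^{o(k)}|\det Q^T(K/\Lambda-\zeta I)Q|,\end{aligned}$$

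where the columns of $Q$ are an orthonormal basis for the range of $P_{\mathcal G}Z$.

By Jacobi's identity for complementary minors, the last determinant is $\det(K/\Lambda-\zeta I)$ times the determinant of a compression of $(K/\Lambda-\zeta I)^{-1}$. That compression has order at most $20\eta k+o(k)$ and norm at most $1/\delta$. $\square$

*Proof of Theorem 3.1* Split $\mathcal G$ into maximal runs of consecutive indices. There are at most $20\eta k$ runs, and each gives a tridiagonal block of $\mathcal A_0$. For $j,j+1\in\mathcal G$, relations (2.4) and (2.8) give

$$t_j^Tt_{j+1}=-r_j+o(1)=-r_j(1+o(1)).$$

Here we used $r_j\ge\alpha/3$, from Lemma 3.5. The errors are uniform in $j$.

Up to sign, the corner entry of the inverse of a symmetric tridiagonal matrix is the product of its superdiagonal entries divided by its determinant. Each block of $\mathcal A_0-\zeta I$ has an inverse of norm at most $1/\delta$. The block belonging to a run $a,\dots,a'$ therefore has a determinant of modulus at least

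$$\frac{\delta}{\sqrt{\gamma_a\gamma_{a'}}}\prod_{j=a}^{a'}\gamma_j\ \prod_{j=a}^{a'-1}\big[r_j(1-o(1))\big].\tag{3.6}$$

We multiply (3.6) over all runs. The factors $r_j$ number at least $(1-40\eta)k$. They can be divided into at most $21\eta k$ groups, each of at most $\lceil1/\eta\rceil$ consecutive indices. By Lemma 3.5, their product is at least

$$(\alpha/3)^{21\eta k}(1+\alpha)^{(1-40\eta)k}.$$

Apply Lemma 3.2 to the left endpoints of the runs, to their right endpoints, and to $\{1,\dots,k-2\}\setminus\mathcal G$. Each of the three products of $\gamma_j$ is at most $\exp O(k\eta\log(1/\eta))$. Together with Lemma 3.6, these estimates give

$$\prod_{j=1}^{k-2}\gamma_j\le(1+\alpha)^{-k}\,|\det(K/\Lambda-\zeta I)|\ \exp\big[O(k\eta\log(1/\eta))+o(k)\big].$$

The constant in $O(\cdot)$ depends only on $\alpha$ and $\delta$. For sufficiently small $\eta$, this contradicts the failure of (3.3).

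Thus (3.3) holds for $k,\Lambda\ge L$, with some $L=L(\alpha,\delta)$. For $k<L$, it holds up to a constant factor, because its left side is at most $16^k$ and the determinant has modulus at least $\delta^k$. Substitution in Lemma 3.1 proves (3.2). $\square$

The next proof uses Bernstein's lemma [14]. If $F\subset\mathbb R$ is compact and has positive capacity, every polynomial $q$ of degree $k$ satisfies

$$|q(z)|\le e^{k\mathfrak g_F(z)}\max_F|q|.\tag{3.7}$$

Here $\mathfrak g_F$ is the Green function of $\mathbb C\setminus F$ with pole at infinity. It tends to zero at every point of $F$ outside a set of capacity zero.

*Proof of Theorem 3.2* The spectral measure has infinite support, so all its orthonormal polynomials $\hat q_k$ exist. The function $\sum_k\hat q_k^2/(k+1)^2$ is integrable. Consequently the compact sets

$$F_l=\{x\in[0,\|M_0\|]:|\hat q_k(x)|\le l(k+1)\text{ for all }k\},\qquad l=1,2,\dots,$$

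together carry the measure. A countable union of compact sets of capacity zero has capacity zero, so some $F_l$ has positive capacity.

Choose $z_0$ with $\operatorname{Im}z_0>0$ and $\mathfrak g_{F_l}(z_0)<\delta/2$. By (3.7),

$$|q_k(\omega z_0)|=|\hat q_k(z_0)|\le l(k+1)e^{\delta k/2}.$$

Apply Theorem 3.1 with $\Lambda=\omega\|M_0\|$ and $z=\omega z_0$, replacing its $\delta$ by $\min\{1/2,\ \delta/2,\ \operatorname{Im}z_0/\|M_0\|\}$. $\square$

*Proof of Theorem 3.3* Put $\rho_{-1}=0$ and $\kappa_0=1$. We show by induction that $s_j/d_0\to\kappa_j(\rho_j-\rho_{j-1})$, with $\kappa_j>0$.

If this holds through index $j<k$, then $U_j$ tends to a basis $\bar U$ of $\operatorname{Sp}\{\rho_0,\dots,\rho_j\}$. By (2.6),

$$t_j\to-M_0\bar U(\bar U^TM_0\bar U)^{-1}\xi_j.$$

The limit is the unique $t\in\mathcal R(M_0\bar U)$ with $\bar U^Tt=-\xi_j$. The vector $\rho_{j+1}-\rho_j$ belongs to this range and is orthogonal to $\rho_0,\dots,\rho_{j-1}$. So $t$ is a multiple of it.

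The relation $s_{j+1}^Ts_j/d_j^2\to-1$ fixes the multiple:

$$\kappa_{j+1}=\kappa_j\big(1+\|\rho_{j-1}\|^2/\|\rho_j\|^2\big).$$

Since the residuals are mutually orthogonal, taking norms gives the stated formula. $\square$

## 4. Test Problems

In both examples we take $x_0=0$ and $H_0=A^T$, as in [9]. The results concern exact arithmetic and hold for all step lengths in $[\alpha,1]$.

### Example 1

Let $A$ have independent standard normal entries, with $m/n\to y\in(1,\infty)$. Let $b=Ax^*$, where $x^*\ne0$ is nonrandom.

**Theorem 4.1** For each $\delta\in(0,1)$ there is a $c>0$ such that, with probability tending to one,

$$\|e_k\|\ge c(1+\alpha)^ke^{-\delta k}\|e_0\|\qquad\text{for all }2\le k\le(1-\delta)n.$$

*Proof* By orthogonal invariance, the full Lanczos matrix of $A^TA$ started from $e_0$ is distributed as $R^TR$, where $R$ is upper bidiagonal [7]. The entries of $R$ are independent, with distributions $\chi_m,\dots,\chi_{m-n+1}$ on the diagonal and $\chi_{n-1},\dots,\chi_1$ above it.

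With probability tending to one, the square of every entry is within $n^{2/3}$ of its mean. Each of the events $\sigma_{\min}(A)<\sqrt m-\sqrt n-v$ and $\|A\|>\sqrt m+\sqrt n+v$ has probability at most $e^{-v^2/2}$ [5]. So, with probability tending to one, we also have

$$I\preceq A^TA\preceq\Lambda I,\qquad\Lambda=(\sqrt y+2)^2n.$$

We restrict attention to matrices with these properties.

Put $s=j/n\le1-\delta$. In row $j$ of the Lanczos matrix divided by $n$, the diagonal entry is $y+1-2s+o(1)$. The superdiagonal entry is $\sqrt{(y-s)(1-s)}+o(1)$. Both errors are uniform.

Consider any sequence with $k\to\infty$ and $k/n\to\nu\le1-\delta$. Taking traces of powers, as in [11], shows that the eigenvalue distribution of $J/n$ tends to the average over $s\in[0,\nu]$ of the arcsine laws on

$$F_s=\big[(\sqrt{y-s}-\sqrt{1-s})^2,\ (\sqrt{y-s}+\sqrt{1-s})^2\big].$$

For $\nu=0$, the average means the value at $s=0$. The capacity of $F_s$ is $\sqrt{(y-s)(1-s)}$. Also, $\|\pi_k(M)e_0\|/\|e_0\|$ is the product of the first $k$ superdiagonal entries. For nonreal $z_0$, it follows that $k^{-1}\log(\|e_0\|\,|q_k(nz_0)|)$ tends to the average of $\mathfrak g_{F_s}(z_0)$.

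Every $F_s$ contains $y-1$ and has length at least $4\delta$. We can therefore choose $z_0=y-1+i\varepsilon$, with $\varepsilon>0$, so that all these Green functions are at most $\delta/4$. For bounded $k$, the quantity $\|e_0\|\,|q_k(nz_0)|$ is bounded. Hence

$$\|e_0\|\,|q_k(nz_0)|=O(e^{\delta k/2})$$

uniformly for $k\le(1-\delta)n$. Apply Theorem 3.1 with $z=nz_0$ and a smaller $\delta$, and use $g_0\le\Lambda$. $\square$

These systems have bounded condition numbers, so conjugate gradients on the normal equations attains any fixed relative accuracy in a bounded number of steps. With full steps, Broyden's method also reaches the solution within $2n$ steps [9]. Before it does, its error grows by a factor of at least $2^{n-o(n)}$.

### Example 2

This is Example 4 of [9]. Let $A_0$ be the $n\times n$ upper triangular matrix with ones on the diagonal and $-1$ everywhere above it. Set

$$A=A_0+\tau\xi_n\xi_1^T,\qquad\tau=-2^{2-n},\qquad b=\xi_n.$$

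The matrix $A$ annihilates $(2^{n-2},\dots,2,1,1)^T$, and the system is inconsistent.

**Theorem 4.2** For each $\delta>0$ there is a $c>0$ such that, for all sufficiently large $n$,

$$\min\{\|e_k\|,\|s_{k-1}\|\}\ge c\sqrt n\,(1+\alpha)^ke^{-\delta k}\qquad(2\le k\le cn).$$

In particular, the method with full steps and the stopping test $s_k^Ts_k<10^{-16}$ takes $\Theta(n)$ iterations.

*Proof* Direct multiplication shows that $(A_0^TA_0-2I)^{-1}$ is tridiagonal, with diagonal $(0,2,\dots,2,1)$ and off-diagonal entries $-1$. The vector with components $\cos((n+\frac12-l)\phi)$, $1\le l\le n$, is an eigenvector with eigenvalue $4\sin^2(\phi/2)$ whenever

$$n\phi-\arctan(3\tan(\phi/2))=(i-\tfrac12)\pi.$$

For $i=1,\dots,n-1$, this equation has a root $\phi_i$ with $(i-\frac12)\pi<n\phi_i<i\pi$. Thus $A_0^TA_0$ has the eigenvalues

$$2+\frac1{4\sin^2(\phi_i/2)}>\frac94.$$

For $i\le n/4$, consecutive gaps are comparable to $n^2/i^3$. The corresponding unit eigenvectors have last components of modulus at least $(2n)^{-1/2}$.

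Since $\|A^TA-A_0^TA_0\|=O(n2^{-n})$, the matrix $A$ has rank $n-1$ for large $n$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}$ of $M$ satisfy

$$2\le\lambda_i\le4(n/i)^2.$$

For $i\le n/4$, the gap estimate persists, and the eigenvectors change by exponentially small amounts. We have $s_0=\xi_n+\tau\xi_1$ and $g_0=n+o(1)$. So, for $i\le n/4$, the component of $e_0=-M^{-1}s_0$ along the $i$th unit eigenvector has modulus at least $1/(2\sqrt n\,\lambda_i)$.

Fix a large integer $R$, and let $2\le k\le n/(8R)$. The preceding estimates imply $\dim\mathcal K_{k+1}=k+1$. By interlacing, $\Lambda=4(n/k)^2$ is a scale.

The interval $\Delta=[\lambda_{2Rk},\lambda_{Rk}]$ has length comparable to $\Lambda/R^2$. The eigenvalues divide it into $Rk$ gaps of comparable lengths, with absolute constants. Since $\|q_k(M)e_0\|=1$, we have

$$|q_k(\lambda_i)|\le2\sqrt n\,\Lambda\qquad(Rk\le i\le2Rk).$$

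This bound extends across every gap that contains no critical point of $q_k$. It therefore holds on $\Delta$ outside a set of relative measure $O(1/R)$.

Remez's inequality [1, Section 5.1] applies to a polynomial of degree $k$ that is bounded by one on an interval, except on a fraction $v<1$ of it. Such a polynomial is bounded on the whole interval by $((1+\sqrt v)/(1-\sqrt v))^k$. Let $z$ lie at height $|\Delta|/R$ above the midpoint of $\Delta$. Remez's inequality and (3.7) give

$$|q_k(z)|\le2\sqrt n\,\Lambda\exp O(k/\sqrt R).$$

Choose $R$ so that the exponent is at most $\delta k/3$. The ratio $\operatorname{Im}z/\Lambda$ is bounded below by a positive constant depending only on $R$. If $k\le cn$ with $c$ small enough, then $\Lambda$ exceeds the threshold of Theorem 3.1. That theorem, with a sufficiently small value of its parameter, bounds both norms from below by a constant times

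$$(1+\alpha)^ke^{-2\delta k/3}\Lambda n^{-3/2}=4\sqrt n\,k^{-2}(1+\alpha)^ke^{-2\delta k/3}.$$

Absorbing $k^{-2}$ into the exponential proves the inequality.

For $\alpha=1$, choose $\delta<\log2$. Since also $\|s_0\|\ge1$, the stopping test fails for a number of steps proportional to $n$. The upper bound of $2n$ steps is proved in [9]. $\square$

The matrix itself does permit a $\sqrt n$ law. Consider a residual polynomial that vanishes at the $p$ largest eigenvalues and has a Chebyshev factor for the remaining ones. It shows that conjugate gradients on the normal equations reduces the energy norm of the error by a factor $\varepsilon$ within $p+O((n/p)\log(2/\varepsilon))$ steps. Optimizing $p$ gives $O(\sqrt{n\log(2/\varepsilon)})$. The linear iteration count in Theorem 4.2 is thus caused by the method and its initial scaling. The growth requires $(n/k)^2$ to be large, which for $n\le60$ is true only during the first few iterations.
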